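# Shrinking without knowing the signal strength in high dimensional Logit regression: the limits of elliptical penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant ridge penalties can remove the bias of high dimensional regression, but the required amount of shrinking depends on the unknown signal strength $S$. We ask whether one non-quadratic penalty can serve many values of $S$. We study the Logit model with Gaussian covariates and $p/n\to\zeta$. The penalty may be any function, convex or not, of $\beta\cdot A\beta$, where $A$ is the population covariance matrix or, for $\zeta\le\bar\zeta<1$, the sample covariance matrix. We call it unbiased if the estimator's component along the true vector converges to the correct value while the remaining error stays bounded. We prove that there are constants $0<c<C$ with two properties. A single penalty is unbiased for *all* $S$ with $\zeta(1+S)\le c$, and it reproduces the estimator tuned with the true $S$. Among the $S$ with $\zeta(1+S)\ge C$, every penalty is unbiased for *at most one*, which a quadratic penalty already achieves. A covariant penalty that uses more of the design than its covariance matrix escapes this obstruction. The range between $c$ and $C$ is left open.

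## 1. Introduction

### 1.1 Setting and motivation

We observe $n$ independent pairs $(T_i,X_i)\in\{-1,1\}\times\mathbb R^p$ with
$$X_i\sim\mathcal N(0,A_0),\qquad p(T_i|X_i\cdot\beta_0)=\frac{e^{T_iX_i\cdot\beta_0}}{2\cosh(X_i\cdot\beta_0)} .$$
The matrix $A_0$ is positive definite. We let $n,p\to\infty$ with $p/n\to\zeta>0$, keeping the signal strength $S=(\beta_0\cdot A_0\beta_0)^{1/2}>0$ fixed.

Massa, Jonker and Coolen [1] showed that penalties which are covariant under linear transformations of the covariates do not rotate the estimator $\hat\beta_n$. Its distribution is then governed by the two overlaps
$$K_n=\hat\beta_n\cdot A_0\beta_0/S^2,\qquad V_n^2=\hat\beta_n\cdot A_0\hat\beta_n-K_n^2S^2 .$$
They took quadratic penalties and used Replica Symmetric (RS) equations to find the strength for which $K_n\to1$. This *zero bias line* depends on $S$, which is unknown, and they list this difficulty as a subject for further research.

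A non-quadratic penalty might remove the difficulty. It shrinks long and short vectors by different amounts, so the length of the estimator could select the right amount automatically. We determine how far this idea can go.

### 1.2 Elliptical penalties

We treat both choices of [1] together, using an index $\alpha\in\{0,1\}$:

- in the *oracle* case, $\alpha=0$ and $A=A_0$;
- in the *empirical* case, $\alpha=1$, $A=n^{-1}\sum_iX_iX_i^\top$ and $\zeta<1$.

Write $\|\beta\|_A^2=\beta\cdot A\beta$. We consider global minimizers of
$$\mathcal L_n(\beta)+\Phi_n(\|\beta\|_A),\qquad \mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\ell(T_iX_i\cdot\beta),\qquad \ell(x)=\log(1+e^{-2x}). \tag{1}$$
Here $\Phi_n:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is any deterministic function that is not identically infinite. We call such penalties *elliptical*.

Two pairs $(\beta,A)$ with the same value of $\|\beta\|_A$ differ by a change of basis. Hence (1) contains every covariant penalty that depends only on $\beta$ and $A$. The penalties of [1] are $\Phi(r)=\lambda r^2/2$, with $\lambda=\zeta\eta'$ or $\lambda=\zeta\tau'$ in their notation. Maximum A Posteriori estimation under any scale mixture of the corresponding Gaussian priors is also included.

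We say that a penalty is **unbiased at $S$** if, for data with that signal strength, a minimizer exists with probability tending to one, $K_n\to1$ in probability, and $V_n=O_P(1)$.

### 1.3 Previous work

The bias of the Maximum Likelihood (ML) estimator was computed in [2], and its existence threshold in [3]. The RS equations for convex penalized fits are rigorous [4, 5]. For separable data a weak ridge penalty leads to the maximum margin direction [6], which was analysed in [7]. We borrow from [7] the idea of reading such equations as a convex problem in $L^2$.

Bias can be corrected in two stages, by first estimating $S$ or related quantities from the responses [2, 8, 9, 10]. We ask what a fixed penalty can do, as Firth [11] did for fixed $p$.

Two studies come closest. Kosmidis and Zietkiewicz [12] conjecture, on numerical grounds, that the Jeffreys penalty has no aggregate bias where the ML estimator exists, and that it needs rescaling elsewhere. Sterzinger and Kosmidis [13] compute a zero bias line for the Diaconis–Ylvisaker prior, which again depends on $S$. They observe that a choice free of $S$ is nearly unbiased in some regions. We know of no earlier result giving exact unbiasedness of a fixed elliptical penalty on an interval of $S$, or a bound valid for all such penalties.

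The exchange argument of Section 3.2 and the single crossing argument of Section 3.1 are standard in the theory of incentives [14]. Our contribution is to connect them to the RS equations and to prove that the sign which decides them changes.

### 1.4 Aim and structure of the paper

We want to know for how many signal strengths one penalty can be unbiased. Section 2 reduces elliptical penalties to quadratic ones and derives an identity for the response of the estimator to a change in $S$. Section 3 contains the construction for small $\zeta(1+S)$, the impossibility result for large $\zeta(1+S)$, and a non-elliptical example. Section 4 discusses what remains open. The analysis of the RS equations is in the appendices.

## 2. The elliptically penalized Maximum Likelihood estimator

### 2.1 Representation of $\hat\beta_n$

By covariance we may take $A_0=I$ and $\beta_0=Se_1$. Then $T_iX_i=(Y_i,G_i)$, where $G_i\sim\mathcal N(0,I_{p-1})$ is independent of $Y_i$, and $Y_i$ has density
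$$f_S(y)=\varphi(y)(1+\tanh Sy).$$
Here $\varphi$ is the density of $Z\sim\mathcal N(0,1)$. We have $\mathbb E[Y^2]=1$, and we put
$$b(S)=\mathbb E[\operatorname{sech}^2(SZ)],\qquad m(S)=\mathbb E[Y]=\mathbb E[Z\tanh SZ]=S\,b(S).$$
The function $b$ is decreasing, and $m$ is increasing and concave. Continuity and the behaviour at $0$ and $\infty$ give
$$b\asymp(1+S)^{-1},\qquad m'\asymp(1+S)^{-3},\qquad -Sb'/b\asymp\min(S^2,1). \tag{2}$$

We use throughout that the largest eigenvalue of the sample covariance matrix tends to $(1+\sqrt\zeta)^2$, and that for $\zeta<1$ the smallest tends to $(1-\sqrt\zeta)^2$.

For $\lambda>0$, let $\hat\beta(\lambda)$ minimize $\mathcal L_n+\lambda\|\beta\|_A^2/2$, and let $R_n(\lambda)=\|\hat\beta(\lambda)\|_A$. This *path* is almost surely nonzero. In $A$-orthonormal coordinates $\hat\beta'=-(H+\lambda)^{-1}\hat\beta$, where $H$ is the Hessian of $\mathcal L_n$. Since $0<\ell''\le1$, the norm $\|H\|$ is bounded with probability tending to one. Thus $R_n$ is strictly decreasing, and
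$$\|d\hat\beta/d\lambda\|_A\le R_n/\lambda,\qquad \|d\hat\beta/dR_n\|_A\le1+\|H\|/\lambda . \tag{3}$$

At the point of the path with radius $r$, denote the penalty strength by $\lambda_n(r)$, the first coordinate by $w_n(r)$, and the value of $\mathcal L_n$ by $L_n(r)$. Stationarity gives
$$L_n'(r)=-r\lambda_n(r). \tag{4}$$

The point $\hat\beta(\lambda)$ is the unique minimizer of $\mathcal L_n$ on the sphere $\|\beta\|_A=R_n(\lambda)$. If the ML estimator does not exist, the path passes through every radius. In that case every minimizer of (1) is zero or lies on the path, at a radius that minimizes $L_n+\Phi_n$.

### 2.2 The path in the high dimensional limit

For $u>0$, let $g_u(x)$ be the unique solution of $g=u(1-\tanh(x+g))$. Then $x+g_u(x)$ is the proximal mapping of $u\ell$. Let $Q\sim\mathcal N(0,1)$ be independent of $Y$, and write
$$x=\omega Y+\nu Q,\qquad g=g_u(x),\qquad \xi=x+g,\qquad N=\omega^2+(1-\alpha\zeta)\nu^2 .$$
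In terms of margins, the RS equations of [1] for the unknowns $(\omega,\nu,u,\tau)$ are
$$\mathbb E[gY]=\tau\omega,\qquad \mathbb E[gQ]=\big((1-\alpha\zeta)\tau-\zeta\big)\nu,\qquad \mathbb E[g^2]=\zeta\nu^2+\alpha\tau^2N . \tag{5}$$
To a solution with $\nu,u,1+\alpha\tau>0$ we attach
$$(w,v)=(1+\alpha\tau)(\omega,\nu),\quad R^2=w^2+(1-\alpha\zeta)v^2,\quad \lambda=\frac{\tau}{(1+\alpha\tau)u},\quad L=\mathbb E[\ell(\xi)] .$$
Put $\tilde g=\xi-wY-vQ=(1+\alpha\tau)g-\alpha\tau\xi$. Expanding shows that (5) is equivalent to
$$\mathbb E[\tilde gY]=(1-\alpha)\tau w,\qquad \mathbb E[\tilde gQ]=\big((1-\alpha)\tau-\zeta\big)v,\qquad \mathbb E[\tilde g^2]=\zeta v^2 . \tag{6}$$

The next lemma is essentially known [4, 5]. Appendix A proves it in the form we need.

**Lemma 1.** *Take a solution of (5) with $\nu,u,\tau>0$. For the estimator $\hat\beta(\lambda)$, the quantities $SK_n$, $V_n$, $R_n(\lambda)$ and $\mathcal L_n(\hat\beta(\lambda))$ converge in probability to $w$, $v$, $R$ and $L$.*

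Suppose such solutions exist for all $R$ in a half-line. On bounded sets of radii, $\lambda_n$ is then bounded away from zero with probability tending to one, so the path is uniformly Lipschitz by (3). Hence $w_n(r)$ and $L_n(r)$ converge uniformly on bounded subsets of the half-line. If $\lambda$ is continuous in $R$, monotonicity also gives locally uniform convergence of $\lambda_n(r)$ in its interior.

Define the positive even function $k_S(y)=\int_y^\infty z\varphi(z)\operatorname{sech}^2(Sz)\,dz$, and put
$$D=\frac\omega u\int k_S(y)\,\mathbb E[g_u(\omega y+\nu Q)]\,dy . \tag{7}$$

**Lemma 2.** *Along a smooth family of solutions with fixed $\zeta$, we have $dL=-\lambda R\,dR-D\,dS$. Consequently, wherever $(R,S)$, respectively $(\lambda,S)$, are coordinates,*
$$R\,\partial_S\lambda\big|_R=\partial_RD\big|_S,\qquad R\,\partial_SR\big|_\lambda=-\partial_\lambda D\big|_S . \tag{8}$$

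*Proof.* Let $M_u(x)=\min_g\{\ell(x+g)+g^2/(2u)\}$. Then $\partial_xM_u=-g_u/u$ and $\partial_uM_u=-g_u^2/(2u^2)$. By (5), a solution is a stationary point in $(\omega,\nu,u,\tau)$ of
$$\mathbb E[M_u(\omega Y+\nu Q)]+\frac1{2u}\Big(\tau N-\zeta\nu^2-\frac{\tau R^2}{1+\alpha\tau}\Big).$$
At a solution the bracket equals $-\mathbb E[g^2]$, so the stationary value is $L$. Only the explicit dependence on $R$ and $S$ therefore contributes to $dL$. The $R$-derivative is $-\lambda R$. Since $\partial_Sf_S=-k_S'$, integration by parts shows that the $S$-derivative is $-D$. Equality of the mixed derivatives of $L$, and of $L+\lambda R^2/2$, gives (8). ∎

Thus $D$ is the rate at which a stronger signal lowers the training loss. What matters below is whether $D$ increases or decreases along the path.

## 3. Application to bias removal with unknown signal strength

### 3.1 Small $\zeta(1+S)$: one penalty serves every signal

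**Result 1.** *There is an absolute constant $c>0$ with the following property, in both the oracle and the empirical case. For each $\zeta\in(0,c)$ there is an increasing $C^1$ function $\Phi$, independent of $n$ and $S$, that is unbiased at every $S>0$ with $\zeta(1+S)\le c$.*

*Moreover, at each such $S$, all stationary points of (1) lie within $o_P(1)$ of $\hat\beta(\lambda_\star(S))$, where $\lambda_\star(S)$ is a strength that makes the quadratic penalty unbiased at $S$.*

In this range, not knowing $S$ therefore costs nothing in asymptotic variance compared with the tuning of [1]. The proof rests on the following lemma, proved in Appendix B. Put $\bar S=c/\zeta-1$.

**Lemma 3.** *For suitable absolute constants $c,\lambda_1>0$ and all $\zeta<c$, equations (5) have a smooth family of solutions indexed by $\lambda\in(0,\lambda_1]$ and $S\in(0,\bar S]$, with these properties.*

*(a) $\partial_SR(\lambda,S)>0$.*

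*(b) The family contains a zero bias line, on which $w=S$. It is given by a continuous function with values in $(0,\lambda_1)$,*
$$\lambda_\star(S)=-\frac{\zeta\,b'(S)}{2S\,b(S)}\,\big[1+O(\zeta(1+S))\big]. \tag{9}$$

*(c) $R_\star(S)=R(\lambda_\star(S),S)$ is strictly increasing.*

*The functions $R$, $\lambda_\star$ and $R_\star$ extend continuously to $S=0$, and $\lambda_\star(0)>0$.*

*Proof of Result 1.* By (c) we can define a continuous function $\Lambda$ through $\Lambda(R_\star(S'))=\lambda_\star(S')$ for $S'\in[0,\bar S]$. Extend it as a constant on either side, and set
$$\Phi(r)=\int_0^r s\,\Lambda(s)\,ds .$$
The values of $\Lambda$ lie in a compact subset of $(0,\lambda_1]$, so (1) has a minimizer. A stationary point of radius $\hat r$ satisfies $\nabla\mathcal L_n+\Lambda(\hat r)A\beta=0$. It therefore equals $\hat\beta(\Lambda(\hat r))$, and $\hat r=R_n(\Lambda(\hat r))$.

Let $S$ be the true signal strength. By Lemma 1 and monotonicity, $R_n\to R(\cdot,S)$ uniformly on the range of $\Lambda$. Thus $\hat r$ is bounded and solves
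$$r=R(\Lambda(r),S)$$
up to an error $o_P(1)$. By (a), the only exact solution is $r=R_\star(S)$:

- If $r=R_\star(S')$, the equation reads $R(\lambda_\star(S'),S')=R(\lambda_\star(S'),S)$, which forces $S'=S$.
- If $r>R_\star(\bar S)$, the right side is at most $R_\star(\bar S)$.
- If $r<R_\star(0)$, the right side is at least $R_\star(0)$.

Hence $\hat r\to R_\star(S)$ and $\Lambda(\hat r)\to\lambda_\star(S)$, uniformly over stationary points. The first bound in (3) and Lemma 1 complete the proof. ∎

By (9), the leading part of this penalty on $[R_\star(0),R_\star(\bar S)]$ is $-\frac\zeta2\log b(r)$, up to an additive constant. This is the Jeffreys penalty computed from the population Fisher information. It grows logarithmically, rather than quadratically, at large $r$.

### 3.2 Large $\zeta(1+S)$: no penalty serves two signals

**Result 2.** *Consider the oracle case with any $\zeta>0$, or the empirical case with $\zeta\le\bar\zeta<1$. There is a constant $C$, absolute in the first case and depending only on $\bar\zeta$ in the second, for which the following holds.*

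*Let a sequence of elliptical penalties $\Phi_n$ be unbiased at some $S_1$ with $\zeta(1+S_1)\ge C$. Under $S_1$, the length $\|\hat\beta_n\|_A$ converges in probability to a number $R_1$. Under any $S_2>S_1$, every minimizer of (1) satisfies*
$$\|\hat\beta_n\|_A\le R_1+o_P(1),\qquad K_n\le\bar K+o_P(1),$$
*for a constant $\bar K$ with $\bar K<1$ and $\bar K\le2b(S_2)/b(S_1)$.*

*In particular, an elliptical penalty is unbiased for at most one $S$ with $\zeta(1+S)\ge C$. For each such $S$, some quadratic penalty is unbiased.*

A stronger signal thus cannot lengthen the estimator. For $S_1\ge1$, (2) shows that the fraction of the signal recovered at $S_2$ is $O(S_1/S_2)$. The proof rests on the following lemma, proved in Appendix C.

**Lemma 4.** *In the setting of Result 2, $C$ can be chosen so that for each $\zeta$ there are $R_0>0$ and $S_0\ge0$ as follows. Every $S>0$ with $\zeta(1+S)\ge C$ exceeds $S_0$. Equations (5) have a smooth family of solutions indexed by $R\ge R_0$ and $S>S_0$, and:*

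*(a) $\lambda>0$ and $\partial_S\lambda<0$.*

*(b) $\partial_Rw>0$ and $\partial_S(w/S)<0$. Also $w(R,S_2)/m(S_2)\le2w(R,S_1)/m(S_1)$ for $S_2>S_1>S_0$.*

*(c) $w\to\infty$ and $L\to0$ as $R\to\infty$.*

*(d) For each $S>S_0$, with probability tending to one, the ML estimator does not exist and $w_n(r)\le m(S)/(2b(S_0))$ for all $r\le R_0$.*

*Proof of Result 2.* By (d) and Section 2.1, minimizers lie on the path. Radii $r\le R_0$ give $K_n\le b(S)/(2b(S_0))\le1/2$.

By (b) and (c) there is a unique $R_1>R_0$ with $w(R_1,S_1)=S_1$. By Lemma 1, the quadratic penalty of strength $\lambda(R_1,S_1)$ is unbiased at $S_1$.

Let $\hat r_1$ be the radius selected by $\Phi_n$ under $S_1$. Unbiasedness implies that $\hat r_1=O_P(1)$, and that $\hat r_1>R_0$ with probability tending to one. Uniform convergence gives $w(\hat r_1,S_1)\to S_1$, and therefore $\hat r_1\to R_1$.

Now draw an independent data set of the same size under $S_2$, and let $\hat r_2$ be the radius of any minimizer. Each radius is optimal for its own data set, so
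$$L_n^{(1)}(\hat r_1)-L_n^{(1)}(\hat r_2)\le\Phi_n(\hat r_2)-\Phi_n(\hat r_1)\le L_n^{(2)}(\hat r_1)-L_n^{(2)}(\hat r_2).$$
The outer inequality does not involve the penalty. By (4) it says
$$\int_{\hat r_1}^{\hat r_2}r\,\big(\lambda_n^{(1)}(r)-\lambda_n^{(2)}(r)\big)\,dr\le0 . \tag{10}$$

Fix $\delta>0$ and $M>R_1+\delta$, and suppose that $\hat r_2\ge R_1+\delta$. For radii up to $M$, the integrand converges uniformly to a positive function, by (a). Radii beyond $M$ contribute at least $-L_n^{(2)}(M)$, by (4). The left side of (10) is therefore at least
$$\int_{R_1}^{R_1+\delta}r\,\big(\lambda(r,S_1)-\lambda(r,S_2)\big)\,dr-L(M,S_2)-o_P(1).$$
By (c) this is positive for large $M$, which contradicts (10). Thus $\hat r_2\le R_1+o_P(1)$.

The bound on $K_n$ now holds with
$$\bar K=\max\Big\{\frac{w(R_1,S_2)}{S_2},\ \frac{b(S_2)}{2b(S_0)}\Big\}.$$
By (b), $w(R_1,S_1)=S_1$ and the monotonicity of $b$, both entries are below $1$ and at most $2b(S_2)/b(S_1)$. ∎

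### 3.3 A covariant penalty that is not elliptical

Result 2 does not extend to all covariant penalties. Put $\rho(S)^2=m^2+\zeta(1-\alpha m^2)$. Both $\rho$ and $\rho/b$ increase strictly from $\sqrt\zeta$, and $\rho/b\to\infty$. A strictly convex function $\Psi$ is therefore defined by $\Psi(0)=0$ and
$$\Psi'(r)=r\quad(r\le\sqrt\zeta),\qquad \Psi'\big(\rho(S)/b(S)\big)=\rho(S)\quad(S>0).$$

**Result 3.** *Let $\zeta>0$, with $\zeta<1$ in the empirical case. Replace the penalty in (1) by*
$$\Psi(\|\beta\|_A)-\frac1n\sum_{i=1}^n\log\big(2\cosh(X_i\cdot\beta)\big).$$
*This penalty is covariant and does not involve the responses. The objective is convex, and the penalty is unbiased at every $S>0$.*

*Proof.* The objective equals $\Psi(\|\beta\|_A)-\beta\cdot s_n$, with $s_n=n^{-1}\sum_iT_iX_i$. Put $\rho_n^2=s_n\cdot A^{-1}s_n$. If $\Psi'(\hat r)=\rho_n$, the minimizer is $\hat rA^{-1}s_n/\rho_n$.

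For $\alpha=0$, the law of large numbers gives $\rho_n\to\rho(S)$ and $(A^{-1}s_n)_1\to m(S)$. For $\alpha=1$, $A^{-1}s_n$ is the least squares coefficient of the vector of ones on the columns $(Y,G)$, and $1-\rho_n^2$ is the mean squared residual. Projecting out the uniformly random column space of $G$ multiplies the normalized inner products of $1$ and $Y$ by $1-\zeta$ in the limit. Hence $(A^{-1}s_n)_1\to m$ and $1-\rho_n^2\to(1-\zeta)(1-m^2)$, which are the same two limits.

It follows that $\hat r\to\rho/b$ and $SK_n\to m/b=S$, and that $V_n$ is bounded. ∎

This estimator is a rescaled least squares or moment estimator of a known kind [10, 15]. We only observe that it is also a covariantly penalized ML estimator. It pays for its range in variance. In the oracle case $V_n^2\to\zeta/b^2$, whereas Appendix B gives $(\zeta/b)[1+O(\zeta(1+S))]$ for the estimator of Result 1.

## 4. Discussion and conclusion

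For the Logit model with Gaussian covariates, we have determined up to constants how far the tuning rule of [1] can be freed from $S$ by changing the shape of the penalty. When $\zeta(1+S)$ is small, the whole zero bias line can be built into one penalty. When it is large, no elliptical penalty is unbiased at more signal strengths than a quadratic one. As $\zeta\to0$, the longest interval of signal strengths that one elliptical penalty can serve therefore has length of order $1/\zeta$.

The two regimes differ in one sign. In the first, a stronger signal lengthens the fit at fixed penalty, so the length is a usable guide to $S$. In the second the data are separable. A stronger signal widens the margin, a shorter vector then achieves a small loss, and the fit contracts when it ought to grow.

Our constants are not explicit. We have not treated the range $c<\zeta(1+S)<C$, nor shown that the sign changes only once, although (7) and (8) allow it to be evaluated at any smooth solution of the RS equations. Result 2 does not cover penalties tuned from the responses, for instance by cross-validation. It also does not cover the Jeffreys penalty, which is not elliptical, so it does not decide the conjecture of [12]. Finally, it is open whether a fixed covariant penalty can be unbiased at every $S$ and also match the variance of the estimator tuned with the true $S$.

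## Appendix A. Proof of Lemma 1

We use the convex Gaussian min-max theorem [16]. Let $G$, $q$ and $h$ have independent standard normal entries. Over compact sets, and for continuous $\psi$, compare
$$P_1=\min_{\theta,\chi}\max_d\{d\cdot G\theta+\psi(\theta,\chi,d)\},\qquad P_2=\min_{\theta,\chi}\max_d\{|\theta|\,q\cdot d+|d|\,h\cdot\theta+\psi(\theta,\chi,d)\}.$$
Then $\mathbb P(P_1<t)\le2\mathbb P(P_2\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(P_1>t)\le2\mathbb P(P_2\ge t)$.

Let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^n$ divided by $n$, with norm $|\cdot|_n$. Write $\beta=(w',\theta)$ and $v'=|\theta|$. The estimator minimizes
$$F(w',v',\xi')=\frac1n\sum_i\ell(\xi_i')+\frac\lambda2\big[(1-\alpha)(w'^2+v'^2)+\alpha|\xi'|_n^2\big]$$
subject to $\xi'=w'Y+G\theta$. Since the minimum is at most $\log2$, the minimizer and its Lagrange multiplier are bounded with probability tending to one. For a large constant $M$, it therefore also minimizes $F+M|\xi'-w'Y-G\theta|_n$ over $|w'|,v',|\xi'|_n\le M$.

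Write the norm as a maximum over the unit ball, and apply the theorem conditionally on $Y$. After minimizing over the direction of $\theta$, the comparison objective is $F+M\Delta$, where
$$\Delta=\big(|\xi'-w'Y-v'q|_n-\sqrt{\zeta_n}\,v'\big)_+,\qquad \zeta_n=|h|^2/n\to\zeta .$$

Form the vectors $\xi$ and $\tilde g$ from the pairs $(Y_i,q_i)$ and the given solution. By (6) and the law of large numbers, the comparison objective at $(w,v,\xi)$ tends to $F_\star=L+\lambda R^2/2$.

Let $\delta w,\delta v,\delta\xi$ be deviations from this point. By the Cauchy–Schwarz inequality and (6), uniformly over the compact set,
$$|\tilde g|_n\,\Delta\ge\langle\tilde g,\delta\xi\rangle-(1-\alpha)\tau(w\,\delta w+v\,\delta v)-o_P(1).$$
Since $\tilde g=-(\tau/\lambda)(\ell'(\xi)+\alpha\lambda\xi)$, the linear expression on the right is $-\tau/\lambda$ times the first order variation of $F$. For large $M$, convexity therefore gives
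$$F+M\Delta\ge F_\star+\frac\lambda2\big[(1-\alpha)(\delta w^2+\delta v^2)+\alpha|\delta\xi|_n^2\big]+\Delta-o_P(1).$$
For $\alpha=1$, (6) also gives
$$|\xi-w'Y-v'q|_n^2-\zeta v'^2=\delta w^2+(1-\zeta)\delta v^2+o_P(1),$$
so small $\delta\xi$ and $\Delta$ force small $\delta w$ and $\delta v$.

Consider the closed set on which $w'$, $v'$ or the radius differs from $w$, $v$ or $R$ by at least a fixed amount. In both cases the comparison objective exceeds $F_\star$ there by a fixed amount. The first probability inequality transfers this to the original problem. The second shows that the overall minimum is at most $F_\star+o_P(1)$. Hence the minimizer avoids this set, and the minimum tends to $F_\star$. ∎

## Appendix B. The RS equations for small $\zeta(1+S)$

We prove Lemma 3. Throughout, $\zeta(1+S)\le c$ with $c$ small, and implied constants are absolute.

### B.1 Solving for $\nu$ and $u$

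We first use $(\omega,S)$ as parameters, in the region $\min(S/2,1)\le\omega\le2S$. Put $\bar\omega=(1+\omega^2)^{1/2}$ and $\varepsilon=\zeta\bar\omega\le2c$.

The function $\eta=g_u/u$ solves $\eta=\eta_0(x+u\eta)$, where $\eta_0=1-\tanh$. For $0\le u\le1/2$ it is smooth in $(x,u)$, and it and each of its derivatives are $O(\min(1,e^{-x}))$. Define the following functions of $(\omega,S,\nu^2,u)$, for $\nu\le1$:
$$F_0=-\bar\omega\,\mathbb E[\partial_x\eta],\qquad F_1=\bar\omega^3\,\mathbb E[Y\eta]/\omega,\qquad F_2=\bar\omega\,\mathbb E[\eta^2].$$
They remain bounded after any fixed number of applications of $\omega\partial_\omega$, $S\partial_S$, $\partial_{\nu^2}$ and $\partial_u$. Indeed, $\partial_{\nu^2}$ acts as $\frac12\partial_x^2$, and there are two cases.

- For $S\le2$, they are smooth functions of $(\omega/S,S,\nu^2,u)$ on a compact set that includes $S=0$. The substitution $y\to-y$ shows that they are even in $S$.
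- For $S\ge2$ we have $\omega\ge1$. The density of $\omega Y$ at $t$, multiplied by $\omega$, is $\varphi(t/\omega)(1+\tanh(St/\omega))$. Since $S/\omega\ge1/2$, this and its derivatives under $\omega\partial_\omega$ and $S\partial_S$ are $O(\min(1,e^{t/2}))$.

Put $u=\varepsilon U$ and $\nu^2=\varepsilon W$. Equations (5) become $\tau=uF_1/\bar\omega^3$ together with
$$U=\frac1{F_0+(1-\alpha\zeta)F_1/\bar\omega^2},\qquad W=U^2\Big(F_2-\alpha F_1^2\,\frac{\omega^2+(1-\zeta)\varepsilon W}{\bar\omega^5}\Big).$$
At $\varepsilon=0$ we have $F_0=\bar\omega b(\omega)$ and $F_1=\bar\omega^3\lambda_0$, where
$$\lambda_0=\frac{m(S)-m(\omega)}{\omega}.$$
The solution there is
$$U_0=\frac{\omega}{\bar\omega\,m(S)},\qquad W_0=U_0^2\,\bar\omega\,\big(\mathbb E[\eta_0^2]-\alpha\,\mathbb E[Y\eta_0]^2\big).$$
Both are bounded above and away from zero. For $W_0$ at large $\omega$, this holds because $\mathbb E[\eta_0^2]\asymp\omega^{-1}$ and $\mathbb E[Y\eta_0]=O(\omega^{-2})$. For bounded $\omega$ it follows from the strict Cauchy–Schwarz inequality and compactness, allowing $S\in[0,\infty]$.

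After the first equation is inserted into the second, the right sides depend on $(U,W)$ only through $(\varepsilon U,\varepsilon W)$. For small $c$ they define a contraction near $(U_0,W_0)$. We obtain a smooth solution $(U,W)=(U_0,W_0)+O(\varepsilon)$.

It follows that $u\asymp\nu^2\asymp\varepsilon$ and $\tau=O(\varepsilon)$, and that the derivatives of these three quantities under $\omega\partial_\omega$ and $S\partial_S$ are $O(\varepsilon)$. Using $\omega\partial_\omega\lambda_0=-m'(\omega)-\lambda_0$, we also get
$$\lambda=\lambda_0+O(\varepsilon\bar\omega^{-3}),\qquad \omega\partial_\omega\lambda=-m'(\omega)-\lambda+O(\varepsilon\bar\omega^{-3}).$$
By (2), $\partial_\omega\lambda<0$ wherever $\lambda\ge0$.

Concavity of $m$ gives $\lambda_0\le-m'(\omega)/2$ at $\omega=2S$, and $\lambda_0\ge m'(2)$ at $\omega=\min(S/2,1)$. Put $\lambda_1=m'(2)/2$. Each $\lambda\in(0,\lambda_1]$ is then attained at exactly one $\omega$, and $\omega/S$ is smooth in $(\lambda,S)$ up to $S=0$. This is the required family.

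### B.2 The sign of $\partial_SR$

Let $\bar k_S=k_S/\|k_S\|_1$ and $\psi=\eta-\eta_0$. Since $k_S$ is even and $\tanh$ is odd, (7) reads
$$D=\omega\|k_S\|_1(1+\chi),\qquad \chi=\int\bar k_S(y)\,\mathbb E[\psi(\omega y+\nu Q)]\,dy .$$
We have $\partial_u\eta=\eta\,\eta_0'(\xi)/(1-u\eta_0'(\xi))$. Hence $\psi$, $\partial_x\psi$, $\partial_x^2\psi$ and $u\partial_u\psi$ are all $O(ue^{-|x|})$. Along the family, $\chi$ and $\omega\partial_\omega\chi$ are therefore $O(\varepsilon)$.

Thus $D$ increases with $\omega$, so $\partial_\lambda D<0$. The second identity in (8) gives (a).

### B.3 The zero bias line

The condition $w=S$ reads $(\omega/S)(1+\alpha\tau)=1$. By the bounds on $\tau$, it has a unique smooth solution $\omega/S=1+O(\varepsilon)$. On it $F_1=O(\varepsilon)$, so $\tau=O(\varepsilon^2)$ and in fact $\omega/S=1+O(\varepsilon^2)$.

At $\omega=S$ and $u=\nu=0$ we have $\mathbb E[Y\eta_0]=0$ and $\mathbb E[\eta_0^2]=b(S)$. Hence $u$ and $\nu^2$ both equal $(\zeta/b)(1+O(\varepsilon))$. The first order term of $\mathbb E[Y\eta]$ in $(u,\nu^2)$ is therefore
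$$\frac\zeta b\,\mathbb E\big[Y(\eta_0\eta_0'+\tfrac12\eta_0'')(SY)\big]=\frac\zeta b\,\mathbb E[Z\tanh(SZ)\operatorname{sech}^2(SZ)]=-\frac{\zeta b'}{2b}.$$
The remainder in $F_1$ is $O(\varepsilon^2)$. So $\lambda_\star=-\zeta b'/(2Sb)+O(\varepsilon^2\bar\omega^{-3})$. By (2) the main term is positive and of order $\varepsilon\bar\omega^{-3}\le\zeta$. This proves (b).

Finally, $R_\star^2=S^2+(1-\alpha\zeta)v^2$. For $S\ge2$ we have $S\,d(v^2)/dS=O(\varepsilon)$. For $S\le2$, $v^2/\zeta$ is an even function of $S$ with bounded second derivative, so $d(v^2)/dS=O(\zeta S)$. In both cases $dR_\star^2/dS>0$, which proves (c). ∎

## Appendix C. The RS equations for large $\zeta(1+S)$

We prove Lemma 4. We use the implicit function theorem in the following form. Suppose a smooth system converges in $C^1$ near a nondegenerate zero of a limit system. Then it has a unique nearby zero, which converges and depends smoothly on the parameters. The derivative of this zero in a parameter is bounded by a constant times the corresponding derivative of the system.

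### C.1 Rescaled equations

Put $a=\omega/\nu$, define $\kappa$ by $u=\frac\nu2e^{2\nu\kappa}$, and let $\Gamma(z)=g_u(\nu z)/\nu$. With $\Gamma$ evaluated at $aY+Q$, equations (5) become
$$\tau=\frac{\mathbb E[Y\Gamma]}a,\qquad -\mathbb E[Q\Gamma]+(1-\alpha\zeta)\tau=\zeta,\qquad \mathbb E[\Gamma^2]-\alpha\tau^2(a^2+1-\zeta)=\zeta . \tag{11}$$
We eliminate $\tau$, divide the other two equations by $\zeta$, and solve for $(a,\kappa)$ with $(\zeta,\nu,S)$ as parameters.

The function $\Gamma$ satisfies $\Gamma=e^{2\nu\kappa}/(1+e^{2\nu(z+\Gamma)})$ and $-1<\partial_z\Gamma<0$. With $s=e^{-2\nu\kappa}\Gamma\in(0,1)$, we obtain
$$z+\Gamma=\kappa-\frac1{2\nu}\log\frac{\Gamma}{1-s},\qquad \partial_\kappa\Gamma=\frac{2\nu\Gamma}{1+2\nu\Gamma(1-s)},\qquad \nu\partial_\nu\Gamma=\big[\kappa-(1-s)(z+\Gamma)\big]\partial_\kappa\Gamma . \tag{12}$$
For $\nu\ge1$ and $\kappa\ge\kappa_0>0$,
$$\frac{\Gamma+|\nu\partial_\nu\Gamma|}{1+\kappa}+\partial_\kappa\Gamma\le C_{\kappa_0}(1+|z|)^3\min(1,e^{\kappa-z}). \tag{13}$$

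To verify (13), note that $\Gamma\le1+\kappa+|z|$ and $\Gamma\le e^{2\nu(\kappa-z)}$. If $s\le1/2$, then $\partial_\kappa\Gamma\le2$. If $s>1/2$, then $e^{2\nu\kappa}\le2(1+\kappa+|z|)$, so $\nu$ and $\kappa$ are $O(1+|z|)$, and we use $\partial_\kappa\Gamma\le2\nu\Gamma$. This last bound also gives the decay for $z\ge\kappa+1$.

### C.2 Bounded $\zeta$

Let $\zeta\le\bar\zeta$, where $\bar\zeta$ is any fixed number if $\alpha=0$. Put $a=1/(\zeta\vartheta)$, and consider the limit
$$\zeta\to\zeta_\infty\in[0,\bar\zeta],\qquad \nu\to\infty,\qquad \zeta S\to\infty,$$
with $(\vartheta,\kappa)$ in a compact subset of $(0,\infty)^2$.

The variable $aY$ has density $\zeta\vartheta f(y)$, where $f(y)=\varphi(\zeta\vartheta y)(1+\tanh(\zeta S\vartheta y))$. Thus
$$\frac{\mathbb E[Q\Gamma]}\zeta=\vartheta\!\int\! f\,\mathbb E[Q\Gamma(y+Q)]\,dy,\qquad \frac{\mathbb E[\Gamma^2]}\zeta=\vartheta\!\int\! f\,\mathbb E[\Gamma(y+Q)^2]\,dy,$$
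$$\tau=(\zeta\vartheta)^3\!\int\! yf\,\mathbb E[\Gamma(y+Q)]\,dy .$$

By (12), for $z\ne\kappa$ we have $\Gamma\to(\kappa-z)_+$, $\partial_\kappa\Gamma\to\mathbf 1_{z<\kappa}$ and $\nu\partial_\nu\Gamma\to0$. For $y\neq0$ we have $f\to2\varphi(\zeta_\infty\vartheta y)\mathbf 1_{y>0}$, together with the $\vartheta$-derivative, and $S\partial_Sf\to0$. These three functions of $y$ are $O(\min(1,e^{y}))$.

By (13) and dominated convergence, the system converges locally in $C^1$ as a function of $(\vartheta,\kappa)$. Its derivatives under $\nu\partial_\nu$ and $S\partial_S$ tend to zero. Section C.3 shows that the limit system has a nondegenerate zero.

We obtain a smooth branch on which $\vartheta$, $\kappa$ and $\tau$ converge, and their derivatives under $\nu\partial_\nu$ and $S\partial_S$ are $o(1)$. The integral defining $\tau$ has a positive limit, so $\tau>0$. Moreover
$$\frac{\zeta w}\nu=\frac{1+\alpha\tau}\vartheta,\qquad \frac{\zeta R}\nu=(1+\alpha\tau)\sqrt{\vartheta^{-2}+(1-\alpha\zeta)\zeta^2}.$$
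Hence $R$ increases with $\nu$ and can replace it as a coordinate. In the coordinates $(R,S)$, the ratio $w/R$ tends to a positive constant, $R\partial_R\log w\to1$ and $S\partial_S\log w\to0$. As $m$ is increasing, this gives (b).

Finitely many neighbourhoods of points $\zeta_\infty$ cover $[0,\bar\zeta]$. The conclusions therefore hold for $R\ge R_0=C_0/\zeta$ and $S>S_0=C_1/\zeta$, with $C_0,C_1$ depending only on $\bar\zeta$.

For (d), with probability tending to one $|w_n(r)|\le C_2r$, where $C_2=1$ if $\alpha=0$ and $C_2=2/(1-\sqrt{\bar\zeta})$ if $\alpha=1$. Since $m(S)/b(S_0)\ge S_0$, it suffices to take $C_1\ge2C_2C_0$.

By [3], the probability that the ML estimator exists tends to zero if $\zeta>\min_t\mathbb E(Q-tY)_+^2$. This minimum is at most $1/2$, so the case $\zeta\ge1$ follows by discarding null covariates. The choice $t=S$ shows that the minimum is $O(1/S)$. Enlarging $C_1$ completes (d).

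### C.3 The limit system is nondegenerate

**The case $\zeta_\infty=0$.** Let $\mu_j=\mathbb E(\kappa-Q)_+^j$, with $\mu_0=\mathbb P(Q<\kappa)$. The limit system is
$$2\varphi(0)\vartheta\mu_1=1,\qquad 2\varphi(0)\vartheta\mu_3/3=1 .$$
The function $\mu_3/3-\mu_1$ equals $-\varphi(0)/3$ at $\kappa=0$ and tends to infinity. Its derivative is $\mu_2-\mu_0=\kappa\mu_1>0$. It thus has a simple positive root, which gives a nondegenerate zero.

**The case $\zeta_\infty>0$.** Write $\zeta$ for $\zeta_\infty$. In new variables $\nu=1/\kappa$ and $\omega=a/\kappa$, the limit system is (5), or equivalently (6), with
$$Y=|Z|,\qquad g=(1-x)_+,\qquad \xi=\max(1,x).$$

For existence, minimize $\frac12[(1-\alpha)(w^2+v^2)+\alpha\|\xi\|_2^2]$ over $(w,v,\xi)\in\mathbb R^2\times L^2$, subject to $\xi\ge1$ and
$$\|\xi-wY-vQ\|_2\le\sqrt\zeta\,v .$$
Taking $v=1$, $w$ large and $\xi=\max(1,wY+Q)$ makes this inequality strict. Feasible sublevel sets are bounded, where for $\alpha=1$ we use $\zeta<1$. Hence a minimizer exists, with a multiplier $\gamma\ge0$ for the inequality.

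If $\gamma=0$, the minimizer would have $w=v=0$ (for $\alpha=0$) or $\xi\equiv1$ (for $\alpha=1$). Both are infeasible, so $\gamma>0$ and the inequality is an equality. Also $\tilde g=\xi-wY-vQ\ne0$, because $wY+vQ\ge1$ cannot hold almost surely. Thus $v>0$.

With $\tau=\|\tilde g\|_2/\gamma$, the optimality conditions are (6) and $\xi=\max(1,(wY+vQ)/(1+\alpha\tau))$. Finally $\tau\omega=\mathbb E[gY]>0$, so $\omega>0$.

For nondegeneracy, let $(\delta\omega,\delta\nu,\delta\tau)$ solve the linearization of (6). Since $\delta\xi=\mathbf 1_{x>1}\delta x$, we have $g\,\delta\xi=\delta g\,\delta\xi=0$. Compute $\mathbb E[\tilde g\,\delta\xi]$ first from $\delta\xi=\delta\tilde g+Y\delta w+Q\delta v$, and then from $\tilde g=(1+\alpha\tau)g-\alpha\tau\xi$. This gives
$$(1-\alpha)(w\,\delta w+v\,\delta v)=-\alpha\,\mathbb E[\xi\,\delta\xi].$$
Both sides vanish, because $\alpha\in\{0,1\}$. Computing $\mathbb E[\delta\tilde g\,\delta\xi]$ in the same two ways now gives
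$$\mathbb E[\delta\tilde g^2]-\zeta\,\delta v^2+(1-\alpha)\tau(\delta w^2+\delta v^2)=-\alpha\tau\,\mathbb E[\delta\xi^2].$$
From $\mathbb E[\tilde g\,\delta\tilde g]=\zeta v\,\delta v$ and the Cauchy–Schwarz inequality, $\mathbb E[\delta\tilde g^2]\ge\zeta\,\delta v^2$. Hence $\delta w=\delta v=0$ if $\alpha=0$, and $\delta\xi=0$ if $\alpha=1$. In either case $\delta\omega=\delta\nu=0$. The first equation of (5) then gives $\delta\tau=0$.

### C.4 Large $\zeta$ in the oracle case

Let $\alpha=0$ and $\zeta\to\infty$. All estimates here are uniform in $\nu\ge1$ and $S>0$. Put $\kappa=\sqrt\zeta\,\kappa'$ and $a=m(S)a'/\sqrt\zeta$, with $(\kappa',a')$ near $(1,1)$.

By (12), for fixed $z$ we have $\Gamma/\sqrt\zeta\to\kappa'$, $\partial_\kappa\Gamma\to1$ and $\nu\partial_\nu\Gamma/\sqrt\zeta\to0$. Define $h_j(t)=\mathbb E[\Gamma(t+Q)^j]/\zeta^{j/2}$ for $j=1,2$. The system (11) is
$$\mathbb E[h_2(aY)]=1,\qquad \frac{h_1(0)}{a'}+\frac1{\sqrt\zeta}\,\mathbb E\Big[Y^2\!\int_0^1h_1'(taY)\,dt-h_1'(aY)\Big]=1 .$$
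By (13) and Gaussian smoothing, the $h_j$ and the derivatives used below are polynomially bounded, and $h_j'$, $h_j''$, $h_j'''$ tend to zero. The system therefore converges in $C^1$ to $\kappa'^2=1$, $\kappa'/a'=1$, which is nondegenerate at $(1,1)$. Its derivative under $\nu\partial_\nu$ tends to zero.

The dependence on $S$ is through terms $\mathbb E[Y^jh(aY)]$ with $j\in\{0,2\}$ and $h',h''\to0$. Since $\partial_Sf_S$ is odd,
$$S\partial_S\,\mathbb E[Y^jh(aY)]=\int y^j\big(h(ay)-h(0)\big)S\partial_Sf_S\,dy+\frac{Sm'}{m}\,a\,\mathbb E[Y^{j+1}h'(aY)] .$$
Here $Sm'/m\le1$. The number $a$, the odd moments of $Y$, and the absolute moments of $S\partial_Sf_S$ are all $O(\min(S,1))$. Expanding $h$ and $h'$ about zero shows that the expression is $o(\min(S^2,1))$.

We obtain a branch with $(\kappa',a')\to(1,1)$ and $\tau=\zeta+\mathbb E[\partial_z\Gamma]>\zeta-1$. On it, $R=\nu\sqrt{1+a^2}$ increases with $\nu$ and covers $[2,\infty)$. Also
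$$\frac wS=\frac{R\,b(S)\,a'}{\sqrt{\zeta(1+a^2)}} .$$
Thus $R\partial_R\log w\to1$, and $S\partial_S\log(w/S)=Sb'/b+o(\min(S^2,1))$, which is negative by (2). Since also $w/m=(1+o(1))R/\sqrt\zeta$, this proves (b) with $R_0=2$ and $S_0=0$.

For (d), the data are separable because $p>n$. Fix any $R>0$. For $a\in[0,1]$ set $\nu=R/\sqrt{1+a^2}$, and choose the unique $u$ with $\mathbb E[\Gamma^2]=\zeta$. This is possible because $g_u$ increases from $0$ to $\infty$ with $u$.

The continuous function $\mathbb E[Y\Gamma]-a(\zeta+\mathbb E[\partial_z\Gamma])$ is positive at $a=0$, and at most $\sqrt\zeta-\zeta+1<0$ at $a=1$. So (11) has a solution of radius $R$, with $\tau>\zeta-1$. As $\Gamma$ is decreasing and 1-Lipschitz,
$$a(\zeta-1)\le\mathbb E[Y\Gamma(aY+Q)]\le m\,\mathbb E[\Gamma(Q)]\le m(\sqrt\zeta+1).$$
Hence $w\le mR/(\sqrt\zeta-1)\le m/3$ for $R\le2$ and large $\zeta$. Uniform convergence of $w_n$ gives (d).

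### C.5 The sign of $\partial_S\lambda$

On either branch, (7) reads
$$D=2\|k_S\|_1\,\omega\,e^{-2\nu\kappa}J,\qquad J=\int\bar k_S(y)\,\mathbb E[\Gamma(ay+Q)]\,dy .$$
Under the density $\bar k_S$, the variable $(1+S)y$ has moments bounded uniformly in $S$. Since $a/(1+S)\to0$ on both branches, $J\asymp1+\kappa$. By (13), $\nu\partial_\nu\log J=O(1)$ along the branch.

We also have $\nu\partial_\nu\log\omega\to1$, $\nu\partial_\nu\kappa=o(\kappa)$ and $\nu\kappa\to\infty$. Therefore
$$\nu\partial_\nu\log D=O(1)-2\nu\kappa\,(1+o(1))<0,$$
after enlarging the constants if necessary. Since $R$ increases with $\nu$, we get $\partial_RD<0$. The first identity in (8) gives (a).

For (c), fix $\zeta$ and $S$ and let $\nu\to\infty$. Then $a$ and $\kappa$ stay in compact subsets of $(0,\infty)$, so $w\to\infty$. The trial value $g=(\nu\kappa-x)_+$ in the definition of $M_u$ gives
$$L\le\mathbb E[M_u(x)]\le\ell(\nu\kappa)+\nu e^{-2\nu\kappa}\,\mathbb E(\kappa-aY-Q)_+^2\to0 .$$

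In the oracle case, choose an absolute $\bar\zeta$ above which Section C.4 applies, and use Section C.2 below it. In both cases any $C>C_1+\bar\zeta$ completes the proof of Lemma 4. ∎
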